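# Integrated Pricing and Routing at Rate $O(1/T^{3/2})$ by Pricing the Dummy Arcs

Claude

*Autonomous unpublished manuscript*

Bumpensanti, Savelsbergh and Wang optimize prices and routes on a capacitated network by solving one linear multicommodity flow problem per iteration. After $T$ iterations their error is $O(1/T)$ for smooth revenue functions, $O(\log T/T)$ for strongly concave ones, and $O(1/\sqrt T)$ in general. We keep the subproblem of their primal-dual method and let the costs of its dummy arcs vary. With nonnegative arc costs, this gives error $O(1/T^{3/2})$ for all concave revenue functions with finite marginal revenue at zero. If the revenue functions are also smooth and strongly concave, the error is $O(1/T^2)$. The constants involve no parameter of the network. Both exponents are optimal among deterministic methods that treat the routing cost as a convex, nondecreasing black box, once the number of origin-destination pairs exceeds a polynomial in $T$.

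*Key words:* pricing, routing, multicommodity flow, convergence rate, oracle complexity

## 1. Introduction

A carrier that sets prices on a network also decides how much traffic it will have to route. Bumpensanti, Savelsbergh and Wang (BSW below) formulate the joint decision as a concave program and solve it through a sequence of minimum-cost multicommodity flow (MCMCF) problems. These subproblems are the expensive part of the computation, so we ask how much accuracy $T$ of them can buy.

In the primal-dual method of BSW, each origin-destination (OD) pair has a dummy arc that absorbs unserved demand. Its cost is fixed at a high value, and its only purpose is to keep the subproblem feasible. We use this cost as a second control. Each pair submits a *bid*, consisting of a quantity and a limit price. The subproblem either serves the whole quantity or reports a marginal cost equal to the limit price. Choosing the two numbers together gives the following rates.

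| Concave revenue functions | BSW | This paper |
|---|---|---|
| general | $O(1/\sqrt T)$ | $O(1/T^{3/2})$ |
| smooth | $O(1/T)$ | $O(1/T^{3/2})$ |
| strongly concave | $O(\log T/T)$ | $O(1/T^{3/2})$ |
| smooth and strongly concave | $O(1/T)$ | $O(1/T^2)$ |

We assume nonnegative arc costs and finite marginal revenue at zero. Our bounds apply to the profit of a feasible routing, hold for every $T$, and come with a computable certificate.

We also prove lower bounds for deterministic methods that see the routing cost only through the answers to their bids. For such methods, with polynomially many pairs, the exponent $3/2$ cannot be improved even for the piecewise linear demand model in the experiments of BSW. The exponent $2$ cannot be improved even for linear demand. The hard cost functions are convex, nondecreasing and piecewise linear; we do not show that they arise from networks.

Section 2 discusses earlier work, and Section 3 states the problem. Section 4 gives the two algorithms, Section 5 the lower bounds, and Section 6 some open questions. The proofs are in the appendix.

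## 2. Literature Review

The methods of BSW are instances of the Frank-Wolfe algorithm and of subgradient descent. Weighted averaging removes the logarithm from the strongly concave rate (Lacoste-Julien et al. 2012). In high dimension, $1/T$ is then a barrier both for linear optimization oracles (Jaggi 2013) and for subgradient oracles. Without strong concavity, the subgradient barrier is $1/\sqrt T$ (Nemirovski and Yudin 1983). We know of no earlier rate faster than $1/T$ that uses the subproblem of BSW and is independent of the dimension and conditioning of the network.

Linear rates are known when such dependence is allowed. Away-step variants of Frank-Wolfe converge linearly under smoothness and strong concavity, at a speed governed by the geometry of the polytope (Lacoste-Julien and Jaggi 2015, Beck and Shtern 2017). Cutting-plane methods need a number of calls roughly proportional to the number of pairs for each digit of accuracy (Lee et al. 2015). These guarantees eventually overtake ours on a fixed instance. Theorem 3 shows that no deterministic black-box method improves on our order of convergence while $T$ is below a power of the number of pairs.

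Other approaches change the subproblem. Separable programming uses several linear pieces per variable (Meyer 1979, Hochbaum and Shanthikumar 1990, Burkard et al. 1991), and so buys accuracy with larger linear programs. Chubanov (2016) gives a polynomial reduction of separable convex optimization to linear programming. Cui et al. (2026) give strongly polynomial algorithms for separable quadratic problems, including quadratic multicommodity flow. Chen et al. (2025) approximate multicommodity flows with convex costs using single-commodity convex flow computations.

Our analysis borrows several ideas. Treating a duality gap as a regret is standard (see Abernethy and Wang 2017), and the product form in which we write it is related to the function of Fitzpatrick (1988). Algorithm 1 is a form of follow-the-regularized-leader (Hazan 2016), with rectangles as the competitors. The lower bound uses a resisting oracle (Nemirovski and Yudin 1983) and extreme-point rounding (Beck and Fiala 1981).

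## 3. Problem Description

Each arc $e$ has capacity $k_e$ and unit cost $c_e\ge0$. There are $n$ OD pairs. Pair $j$ has a set of paths $\mathcal P_j$ and a continuous concave revenue function $r_j$. Write $c_p$ for the cost of path $p$ and $z_j(x)=\sum_{p\in\mathcal P_j}x_p$. The problem is

$$
f^*=\max\Big\{f(x)=\sum_j r_j(z_j(x))-\sum_p c_px_p\ :\ \sum_{p\ni e}x_p\le k_e\ \ \forall e,\ \ x\ge0\Big\}.\tag{1}
$$

Prices are recovered from demands through the inverse demand functions. Let $C(z)$ be the least cost of routing the demand vector $z\ge0$, with $C(z)=\infty$ if this is impossible.

We assume that $\Pi_j:=r_j'(0)$ is finite. BSW use this number as the cost of the dummy arc. Fix numbers $Q_j$ such that $r_j$ is nondecreasing on $[0,Q_j]$ and some optimal demand vector satisfies $z^*\le Q$. Since costs are nonnegative, a maximizer of $r_j$ on $[0,\sum_ek_e]$ is a valid choice, as is an unconstrained maximizer if one exists. Pairs with $Q_j=0$ or $\Pi_j\le0$ can be discarded. Errors are measured on the scale

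$$
S=\sum_j Q_j\Pi_j .
$$

For linear demand, with $Q_j$ the unconstrained maximizer, $S$ is twice the largest revenue that the market can yield. If each $r_j$ is $\mu_j$-strongly concave, then $S\le\sum_j\Pi_j^2/\mu_j$.

Given a bid $(q,\pi)\in\mathbb R^n_+\times\mathbb R^n_+$, the subproblem is

$$
\min\Big\{\sum_pc_px_p+\sum_j\pi_jo_j\ :\ z_j(x)+o_j=q_j\ \ \forall j,\ \ \sum_{p\ni e}x_p\le k_e\ \ \forall e,\ \ x,o\ge0\Big\}.\tag{2}
$$

This is the MCMCF problem in Algorithm 4 of BSW, with cost $\pi_j$ on dummy arc $j$. Their column generation procedure applies unchanged.

Let $x$ be an optimal flow in (2), and let $u=z(x)$. Let $y\ge0$ be optimal multipliers of the capacity constraints, and put

$$
\sigma_j=\min\Big\{\pi_j,\ \min_{p\in\mathcal P_j}\sum_{e\in p}(c_e+y_e)\Big\}.
$$

Then $(\sigma,y)$ is dual optimal, and complementary slackness gives

$$
0\le u_j\le q_j,\qquad 0\le\sigma_j\le\pi_j,\qquad (q_j-u_j)(\pi_j-\sigma_j)=0.\tag{3}
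$$

Every feasible flow with demands $z$ costs at least $\sigma^\top z-k^\top y$, and $x$ attains this bound for $z=u$. Hence $x$ costs $C(u)$, and

$$
C(z)\ge C(u)+\sigma^\top(z-u)\qquad\text{for all }z\ge0.\tag{4}
$$

Our algorithms use the network only through (3) and (4). We count solutions of (2), and we treat the computations made for a single pair as exact.

## 4. Algorithms

At iteration $t$, both algorithms submit a bid with $q\le Q$ and $\pi\le\Pi$, and obtain $(x_t,u_t,\sigma_t)$ from (2). Given weights $\lambda_t>0$, let $A_t=\sum_{s\le t}\lambda_s$, and let $\bar x_t,\bar z_t,\bar\sigma_t$ be the weighted averages of $x_s,u_s,\sigma_s$ over $s\le t$. The output is $\bar x_T$, which is feasible for (1). Define $r_j^*(w)=\max_{0\le v\le Q_j}\{r_j(v)-wv\}$ and

$$
\Gamma_T=\sum_j\Big[r_j^*(\bar\sigma_{j,T})-r_j(\bar z_{j,T})+\frac1{A_T}\sum_{t\le T}\lambda_tu_{j,t}\sigma_{j,t}\Big].
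$$

By Lemma 1 in Appendix B, this computable quantity bounds $f^*-f(\bar x_T)$ from above.

Bids are chosen separately for each pair. To describe them, we drop the index $j$, measure demand in units of $Q_j$, and measure prices in units of $\Pi_j$. Then $r$ is concave on $[0,1]$, with slopes in $[0,1]$. On the unit square define

$$
g(v,w)=r^*(w)+vw-r(v)\ge0,\qquad
N_t(v,w)=\sum_{s\le t}\lambda_s\big[g(v,w)-(u_s-v)(\sigma_s-w)\big].
$$

The terms in $vw$ cancel, so

$$
N_t(v,w)=A_t\big[\bar\sigma_tv-r(v)\big]+A_t\big[r^*(w)+\bar z_tw\big]-\sum_{s\le t}\lambda_su_s\sigma_s.\tag{5}
$$

Thus $N_t$ is the sum of a convex Lipschitz function of $v$ and one of $w$. The pair contributes $-Q_j\Pi_j\min N_T/A_T$ to $\Gamma_T$ (Lemma 1). The bids must therefore keep $\min N_t$ from falling quickly, whichever answers satisfying (3) are returned.

### 4.1. Rectangle Bidding

Let $R\subseteq[0,1]^2$ be a closed axis-parallel rectangle, possibly degenerate. Write $|R|$ for its area and $N_t[R]$ for the average of $N_t$ over $R$. With $\lambda_t=t$, put

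$$
\Phi_t(R)=N_t[R]-648\,(t+1)\,|R|^{1/3}.
$$

This is a convex function of the four endpoints that define $R$.

**Algorithm 1** (Rectangle Bidding). For $t=1,\dots,T$:

1. For each pair, find a rectangle that minimizes $\Phi_{t-1}$. Let $(v,w)$ be its center, and let $a$ and $b$ be its side lengths in the demand and price directions. Set
$$
(q,\pi)=\begin{cases}(v,\,1)&\text{if }a<b^2,\\ (1,\,w)&\text{if }b<a^2,\\ (v+a/12,\ w+b/12)&\text{otherwise.}\end{cases}\tag{6}
$$
2. Solve (2) with these bids, in the original units, and update the averages with weight $\lambda_t=t$.

**Theorem 1.** *Let the arc costs be nonnegative, and let each $r_j$ be continuous and concave with $r_j'(0)<\infty$. For every $T\ge1$, Algorithm 1 satisfies*

$$
f^*-f(\bar x_T)\le\Gamma_T\le\frac{2^{17}\,S}{T^{3/2}}.
$$

The proof is in Appendix A.1. It uses rectangles because $g$, although it vanishes along a curve, has average at least $|R|/12$ over every rectangle $R$. Half of this amount pays for the uncertainty in the answer. The other half is set against the growth of the term $|R|^{1/3}$, and the two balance when $|R|$ is of order $t^{-3/2}$.

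### 4.2. Optimistic Bidding

Suppose now that $r_j$ is $\mu_j$-strongly concave and $\beta_j$-smooth on $[0,Q_j]$, and that $Q_j$ is its unconstrained maximizer, so $r_j'(Q_j)=0$. The bids then have a closed form, which we state in the original units.

**Algorithm 2** (Optimistic Bidding). Use weights $\lambda_t=t(t+1)$. At $t=1$, bid $(Q,\Pi)$. At $t\ge2$, let $\gamma=3/(t-1)$ and bid

$$
q_j=\min\Big\{Q_j,\ (r_j')^{-1}(\bar\sigma_{j,t-1})+\frac{\gamma\Pi_j}{2\mu_j}\Big\},\qquad
\pi_j=\min\Big\{\Pi_j,\ r_j'(\bar z_{j,t-1})+\frac{\gamma\beta_jQ_j}{2}\Big\}.
$$

**Theorem 2.** *In addition to the assumptions of Theorem 1, let each $r_j$ be $\mu_j$-strongly concave and $\beta_j$-smooth on $[0,Q_j]$, with $r_j'(Q_j)=0$. For every $T\ge1$, Algorithm 2 satisfies*

$$
f^*-f(\bar x_T)\le\Gamma_T\le\frac{324}{T^2}\sum_j\frac{\beta_j}{\mu_j}Q_j\Pi_j .
$$

The proof is in Appendix A.2. For linear demand the bound is $324\,S/T^2$.

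Under strong concavity, optimality of $z^*$ gives $\sum_j\mu_j(\bar z_{j,T}-z_j^*)^2\le2(f^*-f(\bar x_T))$. The squared demand error, which is $O(\log T/T)$ in Theorem 3 of BSW, is therefore $O(1/T^{3/2})$ under Algorithm 1. Under the assumptions of Theorem 2, Algorithm 2 reduces it to $O(1/T^2)$.

## 5. Lower Bounds

A *black-box method* knows the revenue functions but not $C$. It submits $T$ arbitrary nonnegative bids, each depending on the earlier answers. For each bid it receives some $(u,\sigma)$ satisfying (3) and (4), together with $C(u)$. It then outputs any $\hat z\ge0$. Its *loss* is the amount by which $\sum_jr_j(\hat z_j)-C(\hat z)$ falls short of the maximum.

Algorithms 1 and 2, with output $\bar z_T$, are black-box methods. Their guarantees hold for every convex $C$ that has an optimal demand vector $z^*\le Q$.

**Theorem 3.** *There are absolute constants $c,c'>0$ such that the following holds for every $T\ge1$ and every deterministic black-box method. In each case below, there are a convex, nondecreasing, piecewise linear function $C$ with $C(0)=0$, and valid answers to the bids, that force the stated loss.*

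*(a) If $n\ge c'T^{5/2}$ and $r_j(z)=\min\{4z-z^2,\ 5z-2z^2\}$ for all $j$, the loss is at least $cS/T^{3/2}$, where $S=5n$.*

*(b) If $n\ge c'T^3$ and $r_j(z)=2z-z^2/2$ for all $j$, the loss is at least $cS/T^2$, where $S=4n$.*

The proof is in Appendix A.3. The function in (a) is strongly concave. It is the revenue function of the piecewise linear demand model of BSW, with their parameters $a_j=4$ and $b_j=1$. A single kink in the demand curve thus lowers the best black-box exponent from $2$ to $3/2$.

## 6. Final Remarks

Varying the costs of the dummy arcs improves each convergence rate of BSW without enlarging their subproblem. We have not optimized the constant in Theorem 1, which is large, and we have not tested the algorithms numerically.

Theorem 3 does not cover randomized methods, or methods that exploit further structure of the network. For revenue functions that are smooth but not strongly concave, our results place the best black-box exponent between $3/2$ and $2$.

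## Appendix

## A. Proofs of Theorems

### A.1. Proof of Theorem 1

Fix a pair, and let $R'$ be a rectangle with center $(v',w')$. The function $g(v,w)-vw$ is separable, so it has the same average over $R'$ as over the descending diagonal of $R'$. The corresponding averages of $vw$ are $v'w'$ and $v'w'-|R'|/12$. Since $g\ge0$ on the diagonal, $g[R']\ge|R'|/12$.

Lemma 3, applied to $M=N_{t-1}/t$, gives

$$
t(u_t-v')(\sigma_t-w')\le\Phi_{t-1}(R')-\min\Phi_{t-1}+t|R'|/24 .
$$

Consequently

$$
\begin{aligned}
\Phi_t(R')&=\Phi_{t-1}(R')+t\,g[R']-t(u_t-v')(\sigma_t-w')-648|R'|^{1/3}\\
&\ge\min\Phi_{t-1}+t|R'|/24-648|R'|^{1/3}\\
&\ge\min\Phi_{t-1}-31104/\sqrt t .
\end{aligned}
$$

The last step holds because $ts^3/24-648s$ is minimized over $s\ge0$ at $s=72/\sqrt t$.

We have $\min\Phi_0=-648$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T-1$, so $\min\Phi_T\ge-62208\sqrt T$. Points are rectangles of area zero, and hence $\min N_T\ge\min\Phi_T$. Since $A_T\ge T^2/2$, Lemma 1 yields $\Gamma_T\le124416\,S/T^{3/2}$. ∎

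### A.2. Proof of Theorem 2

Fix a pair and use normalized units, which leave $\kappa=\beta/\mu\ge1$ unchanged. On $[0,1]$, the function $-r$ is $\mu$-strongly convex. The function $r^*$ has derivative $-(r')^{-1}$, so it is $(1/\beta)$-strongly convex.

Let $t\ge2$, and note that $\lambda_t/A_{t-1}=\gamma$. By (5), $N_{t-1}$ is minimized at $v=(r')^{-1}(\bar\sigma_{t-1})$ and $w=r'(\bar z_{t-1})$. Put $a=\gamma/(2\mu)$ and $b=\gamma\beta/2$, so that $q=\min\{1,v+a\}$ and $\pi=\min\{1,w+b\}$. At any point $(v',w')=(v+\xi,w+\eta)$ of the square,

$$
N_{t-1}(v',w')-\min N_{t-1}\ge\lambda_tD,\qquad D:=\frac{\xi^2}{4a}+\frac{\eta^2}{4b}.
$$

We claim that $E:=(u_t-v')(\sigma_t-w')\le D+8ab$. By (3), $\sigma_t=\pi$ or $u_t=q$. The two cases are symmetric, so assume $\sigma_t=\pi$.

If $\pi<w'$, then $\pi=w+b$ and $E\le\eta-b\le\eta^2/(4b)$.

If $\pi\ge w'$, then $E\le(q-v')^+(\pi-w')$. The first factor is at most $\min\{1,a+|\xi|\}$, and the second is at most $\min\{1,b+|\eta|\}$. When $b\ge1/4$, this gives

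$$
E\le a+|\xi|\le2a+\frac{\xi^2}{4a}\le8ab+D.
$$

The case $a\ge1/4$ is analogous. When $a,b<1/4$,

$$
E\le(a+|\xi|)(b+|\eta|)\le ab\Big(2+\frac{\xi^2}{a^2}+\frac{\eta^2}{b^2}\Big)\le2ab+D .
$$

This proves the claim.

Since $g\ge0$, iteration $t\ge2$ lowers $\min N$ by at most $8ab\lambda_t=18\kappa\,t(t+1)/(t-1)^2\le108\kappa$. The first iteration lowers it by at most $2$. Thus $\min N_T\ge-108\kappa T$. As $A_T\ge T^3/3$, Lemma 1 completes the proof. ∎

### A.3. Proof of Theorem 3

Notation is local to this proof. Let $\langle a,b\rangle=\frac1n\sum_ja_jb_j$. Norms, orthogonality, subgradients and slopes of affine functions all refer to this inner product. Products of vectors are taken coordinatewise, and scalars are identified with constant vectors.

Call $(u,y)$ *compatible* with a bid if $0\le u\le q$, if $u_j=q_j$ whenever $y_j<\pi_j$, and if $u_j=0$ whenever $y_j>\pi_j$. If in addition $y\ge0$ is a subgradient of $C/n$ at $u$, then $(u,\min\{y,\pi\})$ is a valid answer.

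We build $C/n$ as a maximum of affine functions, adding one for each bid. We also maintain an affine function $H$ and a point $P$. At every answer, $C/n$ will be at least $H$, while at $P$ it will lie below $H$.

**Parameters.** Let $T_1=T+1$, $0<\theta\le1/100$ and $0<m\le1/(100T_1)$. Put

$$
\epsilon=2\theta m,\qquad b_0=\frac1{2T_1},\qquad k=14T_1,\qquad\Lambda=16m\sqrt{\theta T_1},
$$

$$
P^\circ=1+\Lambda+4m,\qquad h^\circ=1+70\theta mT_1,\qquad\psi(z)=\theta\big\langle1,(3/4-z)^+\big\rangle .
$$

Assume that $n$ is large enough that

$$
16k/n\le\theta b_0,\qquad k/n\le0.4\,m.\tag{7}
$$

**Invariants.** After $t\le T_1$ bids we have points $u_0,\dots,u_t$, affine functions $\ell_0,\dots,\ell_t$, an affine function $H$ with slope $h$, and a point $P$. They satisfy the following conditions.

- **(I1)** Each $\ell_s$ has a slope in $[0,16]^n$ with mean at most $2$, and $\ell_s(u_s)\ge\ell_{s'}(u_s)$ for all $s,s'$.
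- **(I2)** $\ell_s(u_s)\ge H(u_s)+(\psi(u_s)-\epsilon)^+$ for all $s$.
- **(I3)** $\ell_s(P)\le H(P)-(1-tb_0)\epsilon$ for all $s$.
- **(I4)** $|P_j-P^\circ|\le\Lambda+4m$ for all $j$, and $\|P-P^\circ\|^2\le16\theta m^2t$.
- **(I5)** $h^\circ-70\theta mt\le h_j\le2$ for all $j$, $\langle1,h\rangle=h^\circ$, and $\|h-h^\circ\|^2\le1225\theta^2mt$.

In particular, $P\ge1$ and $h\ge1$. The invariants hold at $t=0$ with

$$
u_0=0,\qquad P=P^\circ,\qquad\ell_0(z)=\langle h^\circ-\theta,z\rangle,\qquad H(z)=\langle h^\circ,z\rangle-\tfrac34\theta+\epsilon .
$$

Now let $(q,\pi)$ be bid number $t\le T_1$. Call $j$ *active* if $|P_j-P^\circ|\le\Lambda$ and $h_j\le3/2$. By (I4), (I5) and Chebyshev's inequality, each of these two conditions fails for at most $n/16$ indices.

**Step 1: a tentative answer.** For $b\in[0,1]$ define

$$
F=\max\{\ell_0,\dots,\ell_{t-1},\,H-\epsilon+\psi\},\qquad F_b=(1-b)F+b\max\{F,H\}.
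$$

These functions are convex, with subgradients in $[0,16]^n$ of mean at most $2$. By (I1) and (I2), $F_b(u_s)=\ell_s(u_s)$ for $s<t$. Since $\psi(P)=0$, (I3) gives $F(P)\le H(P)-(1-(t-1)b_0)\epsilon$.

Let $\bar\pi=\min\{\pi,16\}$, and let $\mathcal B$ be the set of active $j$ with $0<\pi_j\le16$ and $q_j\ge1/2$. For $\delta\in[0,m]$, call $(z,y)$ *$\delta$-compatible* if it is compatible in the coordinates outside $\mathcal B$ and, for $j\in\mathcal B$,

$$
z_j=q_j-\delta y_j/\pi_j\ \text{ if }y_j<\pi_j,\qquad 0\le z_j\le q_j-\delta\ \text{ if }y_j=\pi_j,\qquad z_j=0\ \text{ if }y_j>\pi_j .
$$

For $y\ge0$, this says that each $y_j$ is a supergradient at $z_j$ of a concave function $U_j$ on $[0,q_j]$. The derivative of $U_j$ is $\pi_j\min\{1,(q_j-z_j)/\delta\}$ if $j\in\mathcal B$ and $\delta>0$, and is $\pi_j$ otherwise.

By Fenchel duality, the $\delta$-compatible pairs with $y\in\partial F_b(z)$ form the product of the primal and dual solution sets of $\min_z\{F_b(z)-\frac1n\sum_jU_j(z_j)\}$. This set is nonempty, compact and convex, and it has a closed graph in $(b,\delta)$. Define the continuous functions

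$$
\Delta=(H(z)-F(z))^+\in[0,\epsilon],\qquad
v=\frac1n\sum_{j\text{ active},\ \bar\pi_j>0}y_j\Big(1-\frac{y_j}{\bar\pi_j}\Big)^+ .
$$

Kakutani's theorem states that a correspondence from a compact convex subset of Euclidean space to itself has a fixed point if it has a closed graph and nonempty convex values. Applied to $(b,\delta,z,y)\in[b_0,1]\times[0,m]\times[0,q]\times[0,16]^n$, it gives a $\delta$-compatible pair with $y\in\partial F_b(z)$ and

$$
b=\min\{1,\max\{b_0,v/\theta\}\},\qquad2\theta\delta=(1-b)\Delta.\tag{8}
$$

Let $\ell$ be the affine function with slope $y$ that supports $F_b$ at $z$. Then $\ell=(1-b')\ell_F+b'H$, where $\ell_F$ supports $F$ at $z$, $0\le b'\le b$, and $b'=b$ if $\Delta>0$. In particular,

$$
y\ge b',\qquad\ell(P)\le H(P)-(1-(t-1)b_0)\epsilon+b'\epsilon.\tag{9}
$$

**Step 2: the new affine function.** Let $\mathcal V$ be the set of active $j$ with $y_j<\bar\pi_j$. Put $\tau_j=y_j/\bar\pi_j$ on $\mathcal V$ and $\tau_j=0$ elsewhere. By Lemma 4, choose $\eta$ supported on $\mathcal V$, with $-\tau_j\le\eta_j\le1-\tau_j$, such that:

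- $\xi:=\bar\pi\eta$ is orthogonal to $u_0,\dots,u_{t-1}$, $z$, $P$ and $1$;
- $\eta$ and $\eta1_{\mathcal B}$ are orthogonal to $y$, $h$ and the slopes of $\ell_0,\dots,\ell_{t-1}$;
- $\eta$ is orthogonal to $P$, $1$, $1-2\tau$ and $\bar\pi(1-2\tau)$.

These are $3t+11\le k$ equations. Hence $\tau_j+\eta_j\in\{0,1\}$ on $\mathcal V$, apart from at most $k$ *exceptional* indices.

On $\mathcal V$ we have $\eta_j^2\le\tau_j(1-\tau_j)+(1-2\tau_j)\eta_j$. The two sides are equal at non-exceptional indices, and they always differ by at most $1/4$. Also $v=\frac1n\sum_{\mathcal V}y_j(1-\tau_j)$. Together with (9), this gives

$$
v-\frac{4k}{n}\le\langle\xi,\eta\rangle\le v,\qquad
\|\eta\|^2\le\frac1n\sum_{j\in\mathcal V}(1-\tau_j)\le\frac v{b'},\tag{10}
$$

where the last inequality requires $b'>0$.

Define $\ell_t=\ell+\langle\xi,\cdot\rangle$. Its slope $y'=y+\xi$ lies in $[0,16]^n$ and has mean at most $2$. For $s<t$,

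$$
\ell_t(u_s)=\ell(u_s)\le F_b(u_s)=\ell_s(u_s).
$$

Put $P'=P-\lambda\eta$, where $\lambda=0$ if $b'\le b_0$ and $\lambda=2b'\epsilon/v$ otherwise. In the latter case, (8) gives $v\ge\theta b'>\theta b_0$. Then (7) and (10) imply

$$
\lambda\le4m,\qquad\lambda\langle\xi,\eta\rangle\ge\lambda v/2=b'\epsilon,\qquad\|\lambda\eta\|^2\le2\lambda\epsilon\le16\theta m^2 .
$$

The functions $H,\ell_0,\dots,\ell_{t-1}$ take the same values at $P'$ as at $P$, and $\ell_t(P')=\ell(P)-\lambda\langle\xi,\eta\rangle$. By (9), (I3) holds for $P'$ in both cases. So does (I4), because only active coordinates move, each by at most $4m$, and $\eta\perp P-P^\circ$.

**Step 3: the new point.** Suppose first that $\delta=0$. Put $u_t=z$ and keep $H$. The pair $(z,y')$ is compatible. By (8), $(1-b)\Delta=0$, so $\ell_t(z)=\max\{F(z),H(z)\}$. This gives (I1) and (I2).

Suppose now that $\delta>0$. Then $\Delta>0$, $b'=b<1$, $v\le\theta b$ and $\psi(z)<\epsilon$. Let $z'$ equal $z-\delta\eta1_{\mathcal B}$, except that $z'_j=q_j$ at the exceptional indices in $\mathcal B$. The pair $(z',y')$ is compatible, and $|z'_j-z_j|\le\delta$ for all $j$. The exceptional corrections are nonnegative and have mean at most $\delta k/n$. By (7), (10) and orthogonality,

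$$
\ell_t(z')\ge F(z)+b\Delta-\theta\delta b,\qquad
\ell_s(z')\le F(z)+\theta\delta b\ \ (s<t),\qquad
H(z')\le H(z)+\theta\delta b .
$$

With (8), these inequalities give

$$
\ell_t(z')\ge\ell_s(z')\ \ (s<t),\qquad\ell_t(z')\ge H(z')-4\theta\delta.\tag{11}
$$

Let $\mathcal W=\{j\in\mathcal B:\ y'_j=\pi_j,\ z_j\ge1/2\}$. To bound its size, discard the following indices:

- the inactive ones, of which there are at most $n/8$;
- those with $z_j<1/2$, at most $8mn$ because $\psi(z)<\epsilon$;
- those with $y'_j=16$, at most $n/8$;
- those in $\mathcal V$ with $y'_j<\bar\pi_j$, at most $\theta n+k$ because $\sum_{\mathcal V}(1-\tau_j-\eta_j)\le nv/b\le\theta n$.

A remaining index has $z_j\ge1/2$, so $q_j\ge1/2$ and $0<b\le y_j\le\pi_j$. It also has $\bar\pi_j\le y'_j<16$, which forces $y'_j=\bar\pi_j=\pi_j$. It therefore lies in $\mathcal W$. Hence $|\mathcal W|\ge n/2$. On $\mathcal W$ we have $1/4\le z'_j\le q_j-\delta$.

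By Lemma 4, choose $\zeta$ supported on $\mathcal W$, with $-1/4\le\zeta_j\le m$, that is orthogonal to $1$, $h$, $z'$, $P'$, $u_0,\dots,u_{t-1}$ and the slopes of $\ell_0,\dots,\ell_t$. All but at most $k$ of its coordinates in $\mathcal W$ are at a bound. We have

$$
\zeta_j^2=m/4+(m-1/4)\zeta_j-(\zeta_j+1/4)(m-\zeta_j),
$$

and the last product lies in $[0,1/16]$. Summing over $\mathcal W$ and using (7) gives $m/10\le\|\zeta\|^2\le m/4$. Define

$$
u_t=z'+(\delta/m)\zeta,\qquad H'=H-70\theta\langle\zeta,\cdot\rangle .
$$

The pair $(u_t,y')$ is compatible. Every $\ell_s$ with $s\le t$ takes the same value at $u_t$ as at $z'$, so (11) gives (I1).

The functions $H'$ and $H$ agree at $P'$ and at $u_0,\dots,u_{t-1}$. This preserves (I3) and the earlier cases of (I2). At the new point,

$$
H'(u_t)=H(z')-70\theta(\delta/m)\|\zeta\|^2\le H(z')-7\theta\delta\le\ell_t(u_t)-3\theta\delta .
$$

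Since $\zeta$ has mean zero and $\zeta\le m$, the mean of $|u_t-z|$ is at most $3\delta$. Thus $\psi(u_t)-\epsilon\le3\theta\delta$, which proves (I2).

Finally, $h$ changes only in active coordinates, by amounts in $[-70\theta m,\,17.5\theta]$. The change is orthogonal to $1$ and $h$, and its squared norm is at most $1225\theta^2m$. So (I5) holds. We replace $(P,H)$ by $(P',H')$.

In both cases we answer the bid with $u_t$, $\min\{y',\pi\}$ and the cost $n\ell_t(u_t)$.

**Step 4: the loss.** After $T$ bids the method outputs $\hat z$. Process one more bid, with $q=\hat z$ and $\pi=17$. Compatibility forces $u_{T_1}=\hat z$.

Let $C=n\max_{s\le T_1}\ell_s$. By (I1), this function is nondecreasing, satisfies $C(0)=0$, and makes all answers valid. By (I2) and (I3), $C(\hat z)\ge nH(\hat z)$ and $C(P)\le n(H(P)-\theta m)$. Comparing $\hat z$ with $P$ gives

$$
\frac{\text{loss}}n\ge\theta m-G,\qquad G:=\frac1n\sum_j\Big[\max_{z\ge0}\{r(z)-h_jz\}+h_jP_j-r(P_j)\Big].
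$$

Here $1\le h_j\le2$ and $0\le P_j-1\le X:=8m(1+4\sqrt{\theta T_1})$.

*(a)* The bracket equals $(h_j-1)(P_j-1)+2(P_j-1)^2$. Take $\theta=1/100$ and $m=T_1^{-3/2}/60000$. Then $X\le12m\sqrt{T_1}$, and

$$
G\le(h^\circ-1)X+2X^2\le300\,m^2T_1^{3/2}=\theta m/2 .
$$

Condition (7) holds once $n$ is a sufficiently large multiple of $T^{5/2}$.

*(b)* The bracket equals $(P_j+h_j-2)^2/2$, which is at most $(P_j-1)^2+(h_j-1)^2$. Take $\theta=10^{-4}/T_1$ and $m=\theta/400$. Then $X\le9m$, and

$$
G\le X^2+(h^\circ-1)^2+1225\theta^2mT_1\le82m^2+0.1225\,\theta m\le\theta m/2 .
$$

Condition (7) holds once $n$ is a sufficiently large multiple of $T^3$.

In each case the loss is at least $n\theta m/2$, which has the stated order. ∎

## B. Lemmas

**Lemma 1.** *If all bids satisfy $q\le Q$ and $\pi\le\Pi$, then*

$$
f^*-f(\bar x_T)\le\Gamma_T=-\frac1{A_T}\sum_jQ_j\Pi_j\min N_{j,T}.
$$

*Proof.* The flow $\bar x_T$ has demands $\bar z_T$ and cost $\bar C=\sum_t\lambda_tC(u_t)/A_T\ge C(\bar z_T)$. Averaging (4) at $z=z^*$ gives

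$$
C(z^*)\ge\bar C+\bar\sigma_T^\top z^*-\frac1{A_T}\sum_t\lambda_t\sigma_t^\top u_t .
$$

Since $r_j(z_j^*)-\bar\sigma_{j,T}z_j^*\le r_j^*(\bar\sigma_{j,T})$, the inequality follows.

For the equality, use (5). The first bracket there has minimum $-r^*(\bar\sigma_T)$. The second has minimum $r(\bar z_T)$, because $r$ has a supergradient in $[0,1]$ at $\bar z_T\in[0,1]$. ∎

The next two lemmas share the following setting. Let $M(v,w)=M_1(v)+M_2(w)$, with $M_1$ and $M_2$ convex and Lipschitz on $[0,1]$. Put

$$
\phi(R)=M[R]-648|R|^{1/3}.
$$

The average of $M_1$ over $[l,r]$ equals $\int_0^1M_1((1-s)l+sr)\,ds$, which is convex in $(l,r)$. The function $(ab)^{1/3}$ is concave. Hence $\phi$ is continuous and convex in the endpoints.

Let $R$ minimize $\phi$, with center $(v,w)$ and sides $a,b$. Degenerate rectangles have $\phi\ge\min M$, whereas a small square containing a minimizer of $M$ has $\phi<\min M$. Thus $a,b>0$. Put $d=216(ab)^{1/3}$.

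For another rectangle $R'$, write its center as $(v',w')=(v+\delta_1a,\,w+\delta_2b)$ and its sides as $(1+e_1)a$ and $(1+e_2)b$. Put

$$
\rho=\max\{|\delta_1|,|\delta_2|,|e_1|,|e_2|\},\qquad D=\phi(R')-\phi(R).
$$

**Lemma 2.** *If $\rho\le1/12$, then $D\ge d\rho^2/9$. If $\rho\ge1/12$, then $D\ge d\rho/108$.*

*Proof.* The second statement follows from the first by convexity along the segment from $R$ to $R'$. So let $\rho\le1/12$.

Let $I=[l,r]$ and $I'$ be the demand sides of $R$ and $R'$, and put $L=M_1[I]+d$. The derivative of $\phi$ with respect to $r$ is $(M_1(r)-L)/a$. Hence $M_1(r)\le L$, with equality unless $r=1$. Likewise $M_1(l)\le L$, with equality unless $l=0$. The gradient inequality for the convex function $(l,r)\mapsto M_1[I]$ now gives

$$
M_1[I']-M_1[I]\ge de_1.\tag{12}
$$

The function $\chi=L-M_1$ is concave, is nonnegative at $l$ and $r$, and has average $d$ over $I$. By Jensen's inequality, $\chi(v)\ge d$. Therefore $\chi(x)\ge2d(r-x)/a$ on $[v,r]$. If $r<1$, then $\chi(r)=0$ and the reverse inequality holds on $[r,1]$.

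It follows that moving the right endpoint by $sa$ in either direction, with $|s|\le1/2$, lowers $\int\chi$ by at least $das^2$. The same holds for the left endpoint. The outward displacements from $I$ to $I'$ are $(e_1/2\pm\delta_1)a$, so

$$
\int_{I'}\chi\le da\,(1-e_1^2/2-2\delta_1^2).
$$

Dividing by $(1+e_1)a$ and rearranging gives

$$
M_1[I']-M_1[I]\ge d\Big(e_1+\frac{2\delta_1^2-e_1^2/2}{1+e_1}\Big).\tag{13}
$$

Take the convex combination of (12) and (13) that puts weight $(1+e_1)/18$ on (13). This yields

$$
M_1[I']-M_1[I]\ge d\,(e_1+\delta_1^2/9-e_1^2/36).
$$

The analogous bound holds for $M_2$.

By the arithmetic-geometric mean inequality and Taylor's theorem on $|e_i|\le1/12$,

$$
648|R'|^{1/3}=3d\big((1+e_1)(1+e_2)\big)^{1/3}\le\frac{3d}2\sum_i(1+e_i)^{2/3}\le3d+d\sum_i\Big(e_i-\frac{e_i^2}7\Big).
$$

Since $648|R|^{1/3}=3d$ and $1/7-1/36\ge1/9$, we obtain $D\ge\frac d9\sum_i(\delta_i^2+e_i^2)\ge d\rho^2/9$. ∎

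**Lemma 3.** *Let the bid be given by (6), and let $(u,\sigma)$ satisfy (3). For every rectangle $R'$,*

$$
(u-v')(\sigma-w')\le D+|R'|/24 .
$$

*Proof.* Denote the left side by $E$. Both of its factors have absolute value at most $1$. If $\rho\le1/12$, then $|R'|\ge(11/12)^2ab\ge2ab/3$. It therefore suffices to show that $E\le D$ when $\rho\ge1/12$, and that $E\le D+ab/36$ when $\rho\le1/12$.

*Case $a<b^2$.* Here $a\le b(ab)^{1/3}=bd/216$, and the bid is $(v,1)$. Either $u=v$, or $\sigma=1\ge w'$ and $u\le v$. In both cases $E\le|v-v'|\le\rho a$.

If $\rho\ge1/12$, then $\rho a\le\rho d/216\le D$ by Lemma 2. If $\rho\le1/12$, then

$$
\rho a\le\frac{d\rho^2}9+\frac{9a^2}{4d}\le D+\frac{ab}{96}.
$$

*Case $b<a^2$.* This is symmetric to the first case.

*Remaining case.* Here $a,b\le(ab)^{1/3}=d/216$. By (3) and symmetry we may assume $\sigma=\pi=w+b/12$.

If $\rho\ge1/12$, then $E\le|\pi-w'|\le2\rho b\le\rho d/108\le D$. If $\rho\le1/12$, then $0\le\pi-w'\le b/6$ and $u-v'\le q-v'\le a/6$, so $E\le ab/36$. ∎

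**Lemma 4.** *Given a compact box in $\mathbb R^n$ containing $0$ and $k$ homogeneous linear equations, some solution in the box has at most $k$ coordinates strictly between their bounds.*

*Proof.* Take an extreme point of the set of solutions in the box. If more than $k$ of its coordinates were strictly between their bounds, some nonzero solution of the equations would be supported on those coordinates. The point could then be moved both ways along that solution, which contradicts extremality. ∎

## References

Abernethy J, Wang JK (2017) On Frank-Wolfe and equilibrium computation. *Advances in Neural Information Processing Systems* 30.

Beck A, Shtern S (2017) Linearly convergent away-step conditional gradient for non-strongly convex functions. *Mathematical Programming* 164:1–27.

Beck J, Fiala T (1981) "Integer-making" theorems. *Discrete Applied Mathematics* 3(1):1–8.

Bumpensanti P, Savelsbergh M, Wang H. Integrated pricing and routing on a network. Manuscript, Georgia Institute of Technology.

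Burkard RE, Hamacher HW, Rote G (1991) Sandwich approximation of univariate convex functions with an application to separable convex programming. *Naval Research Logistics* 38:911–924.

Chen L, Graur A, Sidford A (2025) Accelerated approximate optimization of multi-commodity flows on directed graphs. arXiv:2503.24373.

Chubanov S (2016) A polynomial-time descent method for separable convex optimization problems with linear constraints. *SIAM Journal on Optimization* 26(1):856–889.

Cui B, Li H, Miao X (2026) Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465.

Fitzpatrick S (1988) Representing monotone operators by convex functions. *Proceedings of the Centre for Mathematical Analysis, Australian National University* 20:59–65.

Hazan E (2016) Introduction to online convex optimization. *Foundations and Trends in Optimization* 2(3–4):157–325.

Hochbaum DS, Shanthikumar JG (1990) Convex separable optimization is not much harder than linear optimization. *Journal of the ACM* 37(4):843–862.

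Jaggi M (2013) Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *Proceedings of the 30th International Conference on Machine Learning*, 427–435.

Kakutani S (1941) A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal* 8(3):457–459.

Lacoste-Julien S, Jaggi M (2015) On the global linear convergence of Frank-Wolfe optimization variants. *Advances in Neural Information Processing Systems* 28.

Lacoste-Julien S, Schmidt M, Bach F (2012) A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.

Lee YT, Sidford A, Wong SC (2015) A faster cutting plane method and its implications for combinatorial and convex optimization. arXiv:1508.04874.

Meyer RR (1979) Two-segment separable programming. *Management Science* 25(4):385–395.

Nemirovski AS, Yudin DB (1983) *Problem Complexity and Method Efficiency in Optimization* (Wiley).
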